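# A Dichotomy for Coordination Synthesis from Fixed Regular Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of synthesizing a coordinator for a CSP environment with non-determinism and hidden actions. Bansal, Namjoshi and Sa'ar proved that, for one fixed specification, realizability is PSPACE-hard in the size of the environment. We consider *every* fixed regular specification over fixed alphabets, with the environment given as an explicit state machine. This includes all LTL specifications, even those that mention hidden actions. It is shown that realizability is always either in PSPACE or EXPTIME-complete, according to a decidable criterion. The specification of Bansal et al. is EXPTIME-complete, while another is PSPACE-complete. For specifications that depend only on public actions, the classification is finer: the problem is in NL, or EXPTIME-complete, or complete for a computable member of the chain $\mathsf{NP},\Delta_2^p,\Pi_2^p,\Delta_3^p,\Sigma_3^p,\Delta_4^p,\Pi_4^p,\ldots$ Every member of the chain occurs.

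## 1 Introduction

A warehouse may add robots, and a building may replace its sensors, while the task of the program that coordinates them stays the same. The task is usually a short temporal formula, whereas the model of the devices is large. It is therefore natural to fix the task and ask how the cost of synthesis grows with the model.

Bansal, Namjoshi and Sa'ar [1] model the devices as a CSP process, the *environment*. A coordinator synchronizes with it on public actions and does not see its private actions. The specification may refer to both. Their synthesis method yields an exponential-time procedure for each fixed specification, and their hardness theorem gives one specification for which the problem is PSPACE-hard. Reif's work on games of incomplete information [10] suggests that some specification should be EXPTIME-hard. Neither result tells a designer what a *given* specification costs.

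Write $\mathrm{Coord}(\varphi)$ for the realizability problem in which the regular specification $\varphi$ and its public and private alphabets are fixed, and the input is an explicit environment. We prove the following.

1. **A dichotomy for all specifications** (Theorem 5.2). There is a decidable property, *branching*, such that $\mathrm{Coord}(\varphi)$ is EXPTIME-complete if $\varphi$ is branching and is in PSPACE otherwise.

2. **Both bounds are attained** (Corollary 5.6, Theorem 5.7). With two or more public actions, deadlock freedom together with any $\omega$-regular liveness property is branching. This covers the specification in the hardness theorem of [1]. Some non-branching specification is PSPACE-complete.

3. **A finer classification for specifications on public actions** (Theorem 6.1). Such a specification has a computable *rank*. Ranks 0 and 1 give problems in NL. Ranks $2,3,4,5,6,\ldots$ give problems complete for $\mathsf{NP},\Delta_2^p,\Pi_2^p,\Delta_3^p,\Sigma_3^p,\ldots$ Infinite rank gives EXPTIME-completeness.

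If the environment is given as a network of agents, and the specification ignores the handshakes between agents, the same criterion gives either 2EXPTIME-completeness or membership in EXPSPACE (Corollary 5.8).

The main difficulty is that a reduction may not choose its specification. To store data, an environment keeps many indistinguishable executions alive. The specification imposes obligations on each of them, and the obligations of one execution can remove a choice that another was meant to create. Branching says that some choice survives these obligations and can be repeated. When no such choice exists, a run passes through a bounded number of phases, and within each phase the coordinator has a least useful offer.

## 2 Illustrative Examples

The examples use public actions $a$ and $b$. The claims made here are proved in Sections 5 and 6.

**Example 0: Deadlock freedom.** Suppose there are no private actions, and only deadlock is forbidden. A state that enables both $a$ and $b$ lets the coordinator choose which to offer. If the environment may be in either of two states, one enabling only $a$ and the other only $b$, the coordinator must offer both. Either situation can recur indefinitely, and the problem is EXPTIME-complete.

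**Example 1: Counting.** Now also restrict the number of $b$ actions. The choices concern only the times at which $b$ occurs.

| Requirement, besides deadlock freedom | Complexity |
|---|---|
| at most one $b$ | in NL |
| at most $k$ occurrences of $b$, for $k\ge2$ | $\Delta_k^p$-complete |
| exactly $k$ occurrences of $b$, for odd $k$ | $\Sigma_k^p$-complete |
| exactly $k$ occurrences of $b$, for even $k\ge2$ | $\Pi_k^p$-complete |
| finitely many occurrences of $b$ | EXPTIME-complete |

**Example 2: Hidden requests.** Let $g_a$ and $g_b$ be private, and let the permitted maximal traces be
$$\varphi_{\rm req}=\{a,b\}^*\cup\{a,b\}^\omega\cup\{a,b\}^*\{g_aa,\ g_bb\}.$$
The coordinator needs to offer $c$ only when the hidden request $g_c$ may have occurred, so it never has a useful choice. The problem is PSPACE-complete.

## 3 Background

### 3.1 Processes

Fix disjoint finite sets $\Sigma$ and $\Gamma$ of public and private actions, and let $A=\Sigma\cup\Gamma$. An *environment* $E$ has a finite state set $S$, an initial state $\iota$, and a set of transitions labeled by $A$. An *execution* is a finite or infinite path, and its *trace* is its sequence of actions. Deleting the private actions from a trace gives its *observation*. A *maximal private execution* uses only private actions, and is either infinite or ends in a state with no private transition.

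### 3.2 Regular Languages and Residuals

Write $A^\infty=A^*\cup A^\omega$. A set $q\subseteq A^\infty$ is *regular* if its finite words form a regular language and its infinite words form an $\omega$-regular language. Its *residual* by $x\in A^*$ is $q\cdot x=\{x' : xx'\in q\}$. A regular set has finitely many residuals, and they can be computed. If it is non-empty, it contains a finite or ultimately periodic word.

### 3.3 Complexity

As usual, $\Delta_1^p=\mathsf P$ and $\Delta_{k+1}^p=\mathsf P^{\Sigma_k^p}$. Completeness refers to polynomial-time many-one reductions. We use NPSPACE = PSPACE and NL = coNL. The latter lets NL procedures call one another to a constant depth.

We need two known facts in particular forms. Their proofs are included in the Appendix.

A *referee* consists of a finite set $Z$, a non-empty subset $Z_0$, successor maps $z\mapsto z\cdot0$ and $z\mapsto z\cdot1$, and a labeling of $Z$ by $\{\exists,\forall,\mathsf{acc},\mathsf{err}\}$. A word $t\in\{0,1\}^*$ has label $\mathsf{err}$ if some member of $Z_0\cdot t$ does. Otherwise all members of $Z_0\cdot t$ are required to have the same label, which is the label of $t$.

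Starting from the empty word, Eve appends a bit when the label is $\exists$, and Adam does so when it is $\forall$. The play ends at $\mathsf{acc}$, where Eve wins, or at $\mathsf{err}$, where Adam wins. Every play is required to end, so one player has a winning strategy. The words that occur in plays are called *positions*.

**Lemma 3.1** (after [10, 3]). *Every language in EXPTIME reduces to the question whether Eve wins the game of a given referee.*

**Lemma 3.2** (after [6]). *Let $k\ge1$ and $\mathcal L\in\Delta_{k+1}^p$. There is a $\Delta_k^p$ predicate $R(x,y)$, with $|y|$ a fixed polynomial in $|x|$, such that for every $x$ some $y$ satisfies $R(x,y)$, and the lexicographically least such $y$ ends in 1 if and only if $x\in\mathcal L$.*

## 4 Problem Formulation

### Specifications

A *specification* is a regular set $\varphi\subseteq A^\infty$. Its finite and infinite parts are the sets $\varphi_S$ and $\varphi_L$ of [1]. A specification over a smaller alphabet is identified with its inverse image under projection.

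### Coordination Synthesis

A *strategy* is a function $\mu:\Sigma^*\to2^\Sigma$, where $\mu(w)$ is the *offer* after observation $w$. An execution is *consistent* with $\mu$ if each of its public actions belongs to the offer at that point. A consistent execution is an *outcome* if one of the following holds.

- **(A)** It is finite, with observation $w$, and its last state enables no private action and no action of $\mu(w)$.
- **(B)** It is infinite, with finite observation $w$, and actions of $\mu(w)$ are enabled at only finitely many of its positions.
- **(C)** Its observation is infinite.

These are the maximal computations that are fair to the interaction between environment and coordinator. By [1, Sections 4 and 5.2], a coordinator exists exactly when the following question has a positive answer.

**Definition 4.1.** $\mathrm{Coord}(\varphi)$ asks, given $E$, whether there is a strategy all of whose outcomes from $\iota$ have their traces in $\varphi$.

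The construction of [1, Section 5.3] reduces this to synthesis from a universal co-Büchi automaton with $O(|S|)$ states. Determinization [8] gives a parity game with $2^{O(|S|\log|S|)}$ positions and $O(|S|)$ priorities. Hence $\mathrm{Coord}(\varphi)$ is always in EXPTIME.

### Beliefs and Demands

Let $Q$ be the set of residuals of $\varphi$. A *belief* is a set $B\subseteq S\times Q$. A strategy *wins from* $B$ if, for each $(s,q)\in B$, all its outcomes from $s$ have traces in $q$. The belief is *winning* if such a strategy exists, and *losing* otherwise. We must decide whether $B_0=\{(\iota,\varphi)\}$ is winning. For $c\in\Sigma$, put
$$B\cdot c=\{(s',q\cdot yc) : (s,q)\in B,\ y\in\Gamma^*,\ s\xrightarrow{\,yc\,}s'\}.$$

A *stall* of $B$ is a maximal private execution from $s$ whose trace is not in $q$, for some $(s,q)\in B$. Its *demand* is the set of public actions enabled at its last state or, if it is infinite, at infinitely many positions. A stall is an outcome exactly when the offer misses its demand. An offer is *adequate* at $B$ if it meets the demand of every stall. Supersets of adequate offers are adequate.

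**Lemma 4.2.**

1. *A strategy $\mu$ wins from $B$ if and only if $\mu(\epsilon)$ is adequate and, for each $c\in\mu(\epsilon)$, the strategy $w\mapsto\mu(cw)$ wins from $B\cdot c$.*
2. *$B$ is winning if and only if $\{c : B\cdot c\text{ is winning}\}$ is adequate.*
3. *The empty belief and all subsets of winning beliefs are winning. A belief containing a pair $(s,\emptyset)$ is losing.*

*Proof.* An outcome either has no public action or splits after its first one. This gives (1), which implies (2).

In (3), only the last claim needs an argument, and it suffices to construct an outcome from $s$. If private actions lead to a state enabling an offered action, go there, take that action, and repeat. Otherwise follow any maximal private execution. ∎

## 5 Type Graphs and the Dichotomy

The argument has three steps.

1. We build a finite graph from $\varphi$ alone. An edge records that some environment can force the coordinator to offer an action.
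2. If no choice between two actions can be repeated in this graph, we reduce realizability to a bounded number of nested path searches.
3. If such a choice can be repeated, we use it to simulate any referee.

### 5.1 Branching Specifications

A *type* is a non-empty set of non-empty residuals. Let $C\subseteq\Sigma$ have one or two elements, and let $(P_c)_{c\in C}$ be types. The following terms are relative to this family. Let $r\in Q$.

- For finite $y\in\Gamma^*$, the pair $(r,y)$ is *ready* if $r\cdot yc\in P_c$ for each $c\in C$.
- For $y\in\Gamma^\omega$, it is *ready* if, for each $c\in C$, infinitely many prefixes $y'$ of $y$ satisfy $r\cdot y'c\in P_c$.
- An *escape* for $r$ is a word in $r$ whose observation is empty or begins with a letter outside $C$.
- The residual $r$ is *neutral* if it has an escape or some pair $(r,y)$ is ready.

Informally, an execution with a neutral residual can be continued without dictating which letter of $C$ is offered.

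The family $(P_c)_{c\in C}$ is a *move* from a type $P$ if:

- **(M1)** every $q\in P$ is neutral;
- **(M2)** for each $c\in C$, every member of $P_c$ has the form $q\cdot yc$, where $q\in P$, $y\in\Gamma^*$, and $q\cdot y$ is neutral;
- **(M3)** some ready pair $(q,y)$ has $q\in P$ and $y\notin q$.

The *type graph* has the types as vertices, with an edge $P\xrightarrow{c}P_c$ for each move with $C=\{c\}$. It has one further vertex, the *root*, which accounts for the environment having a single initial state. The root has a $c$-edge to $P_c$ if $\{\varphi\}\xrightarrow{c}P_c$ is an edge and either (M3) has a witness with $y\ne\epsilon$, or $P_c=\{\varphi\cdot c\}$.

**Definition 5.1.** The specification $\varphi$ is *branching* if some type $P$, reachable from the root, has a move $(P_a,P_b)$ with $a\ne b$ such that $P$ is reachable from both $P_a$ and $P_b$. The two return paths may be empty.

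For each $r$, the escapes and the words $y$ with $(r,y)$ ready form effectively regular sets. So branching is decidable, and all witnesses can be taken finite or ultimately periodic.

**Theorem 5.2.** *Let $\varphi$ be any fixed regular specification. If $\varphi$ is branching, $\mathrm{Coord}(\varphi)$ is EXPTIME-complete. Otherwise it is in PSPACE.*

This follows from the upper bound in Section 4 and Lemmas 5.4 and 5.5 below.

### 5.2 Synthesis in Polynomial Space

Let $\mathrm{tp}(B)$ be the set of residuals occurring in $B$, and let
$$V(B)=\{c\in\Sigma : \emptyset\notin\mathrm{tp}(B\cdot c)\}.$$
Call $B$ *viable* if $\emptyset\notin\mathrm{tp}(B)$ and $V(B)$ is adequate. Winning beliefs are viable, by Lemma 4.2.

**Lemma 5.3.** *Let $B$ be viable, and let $C\subseteq V(B)$ have one or two elements. Suppose that $C$ is contained in the demand of one stall, and that $(V(B)\setminus C)\cup\{c\}$ is adequate for each $c\in C$. Then $(\mathrm{tp}(B\cdot c))_{c\in C}$ is a move from $\mathrm{tp}(B)$.*

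*Proof.* The given stall shows that $B$ and each $B\cdot c$ are non-empty, so the sets in question are types. It also witnesses (M3).

For (M1) and (M2), take $(s,q)\in B$ and a private path $s\xrightarrow{y_0}s'$. We show that $r=q\cdot y_0$ is neutral. Continue from $s'$ by a maximal private execution with trace $y$. If $y\in r$, it is an escape. Otherwise the whole execution is a stall, with some demand $D$.

If $D$ contains a letter $c\in V(B)\setminus C$, then $r\cdot y'c\in\mathrm{tp}(B\cdot c)$ for some prefix $y'$ of $y$. This residual is non-empty, so $r$ has an escape beginning with $y'c$. If $D$ contains no such letter, the adequacy assumption gives $C\subseteq D$, and $(r,y)$ is ready. ∎

Call $c$ *relevant* at a viable belief $B$ if it belongs to $V(B)$ and to the demand of some stall. Taking $C=\{c\}$ in the lemma gives an edge $\mathrm{tp}(B)\xrightarrow{c}\mathrm{tp}(B\cdot c)$.

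**Lemma 5.4.** *If $\varphi$ is not branching, $\mathrm{Coord}(\varphi)$ is in PSPACE.*

*Proof.* The demands at a belief can be computed in polynomial time, by searching the products of $E$ with fixed automata for the complements of the residuals. So adequacy, viability and relevance can be tested in polynomial time.

Let $K$ be a strongly connected component of types reachable from the root. We give a polynomial-space procedure deciding whether a belief with type in $K$ is winning. By induction, assume such procedures for all other components reachable from $K$.

For viable $B$ with type in $K$, define:

- $I(B)$, the relevant letters $c$ with $\mathrm{tp}(B\cdot c)\in K$;
- $O(B)$, the remaining relevant letters $c$ for which $B\cdot c$ is winning.

The assumed procedures compute $O(B)$. Call $B$ *stuck* if it is not viable or $I(B)\cup O(B)$ is inadequate. If $B$ is not stuck, put
$$F(B)=\{c\in I(B) : (I(B)\cup O(B))\setminus\{c\}\text{ is inadequate}\}.$$
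We omit the argument $B$ when it is clear.

*Claim 1. If $\mu$ wins from $B$, then $B$ is not stuck and $F\subseteq\mu(\epsilon)$.*

Every demand contains a letter of $\mu(\epsilon)$. That letter leads to a winning belief, so it is relevant and lies in $I\cup O$. Thus $\mu(\epsilon)\cap(I\cup O)$ is adequate, which gives both assertions.

*Claim 2. If $B$ is not stuck, then $O\cup F$ is adequate.*

Suppose a demand $D$ misses $O\cup F$. As $D$ meets $I\cup O$, it contains some $a\in I\setminus F$. As $(I\cup O)\setminus\{a\}$ is adequate, $D$ contains a second letter $b\in I\setminus F$. Both $V\setminus\{a\}$ and $V\setminus\{b\}$ are then adequate. Lemma 5.3 gives a two-letter move from $\mathrm{tp}(B)$ with both targets in $K$. So $\varphi$ is branching, a contradiction.

Consider the graph with edges $B'\xrightarrow{c}B'\cdot c$, where $B'$ is not stuck and $c\in F(B')$. We claim that $B$ is losing if and only if

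1. a stuck belief is reachable from $B$ in this graph, or
2. for some $(s,q)\in B$, an execution from $s$ has its trace outside $q$ and has an infinite observation that labels a path from $B$.

By Claim 1 and Lemma 4.2, a winning strategy offers every letter along every path from $B$. This excludes both conditions.

Conversely, suppose neither holds. Offer $O\cup F$ at each belief, and switch to a winning strategy as soon as a letter of $O$ occurs. Outcomes that switch satisfy their residuals. Those that never switch do so by Claim 2 if their observation is finite, and by the failure of condition 2 if it is infinite.

Condition 1 is a path search over beliefs. Condition 2 asks for a lasso in the product of the belief graph, $E$, and a Büchi automaton for $A^\omega\setminus q$, whose loop contains an accepting state and a public action. Vertices have polynomial size, and edges are computable in polynomial space. So both searches are in PSPACE. The depth of the induction depends only on $\varphi$.

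Finally, reject $B_0$ if it is not viable. Otherwise, each relevant $c$ gives an edge from the root to $\mathrm{tp}(B_0\cdot c)$. Indeed, if the witnessing stall has an empty trace, then $\iota$ has no private transition, so $\mathrm{tp}(B_0\cdot c)=\{\varphi\cdot c\}$. We can therefore determine which relevant letters lead to winning beliefs. By Lemma 4.2, $B_0$ is winning exactly when these letters form an adequate offer. ∎

### 5.3 Hardness for Branching Specifications

**Lemma 5.5.** *If $\varphi$ is branching, $\mathrm{Coord}(\varphi)$ is EXPTIME-hard.*

*Proof.* We turn a referee into an environment of size $O(|Z|)$.

**Threads.** Let $q\in Q$, and let $x$ be finite or ultimately periodic. A *thread* for $(q,x)$ is a path or lasso spelling $x$. Unroll it so that:

- its first state, the *entry*, has no incoming transition;
- the first public action, if there is one, occurs before the loop;
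- all prefixes $x'$ leading to the same state give the same $q\cdot x'$, called the residual of that state.

The last condition can be met because $Q$ is finite. A state is *early* if no public action precedes it on the thread.

**Layers.** Consider a move $(P_c)_{c\in C}$ from $P$. For each neutral $r$, fix a word $x_r$ that is an escape or makes $(r,x_r)$ ready.

A *layer* for this move contains disjoint threads for pairs $(q,\,y\,x_{q\cdot y})$, called *carriers*. There is one with $y=\epsilon$ for each $q\in P$, and one for a chosen (M2)-witness of each member of each $P_c$.

An early state with residual $r$ receives a *$c$-exit* whenever $c\in C$ and $r\cdot c\in P_c$. This exit consists of $c$-transitions to all entries with residual $r\cdot c$ in the next layer or layers, specified below.

For $D\subseteq C$, a *$D$-thread* is a thread for the (M3)-witness, given exits by the same rule but only for letters of $D$. We will add such threads to layers. Three properties hold.

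- **(L1)** From the belief consisting of all entries of a layer, paired with their residuals, a letter $c\in C$ leads to exactly the entries of the next layers. All these entries are reached, by (M2). Nothing else is reached, because the first public action on a thread lies outside $C$.

- **(L2)** A $D$-thread is a stall with demand $D$. If the offer meets $D$, every outcome from its entry takes an exit.

- **(L3)** Suppose the offer contains $\Sigma\setminus C$ and some letter of $C$, and that everything is offered forever after a letter outside $C$. Then an outcome from a carrier's entry either takes an exit or has its trace in the entry's residual.

To see (L3), note that an outcome taking no exit must traverse the whole carrier. If $x_r$ is an escape, the trace is as claimed. If $(r,x_r)$ is ready, an offered exit is enabled at the last state or infinitely often, so the traversal is not an outcome.

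**The environment.** Take $P$ and $(P_a,P_b)$ from Definition 5.1. Fix a path from the root to $P$, labeled $u$. Fix return paths from $P_a$ and $P_b$, labeled $v_0$ and $v_1$, and put $u_0=av_0$ and $u_1=bv_1$. The *chain* for a path has one layer for each edge, connected in order. The layer for a $c$-edge includes a $\{c\}$-thread.

For each $z\in Z$, create a *hub* $H_z$ as follows.

| Label of $z$ | Contents of $H_z$ |
|---|---|
| $\exists$ | a layer for $(P_a,P_b)$, with an $\{a,b\}$-thread |
| $\forall$ | that layer, with an $\{a\}$-thread and a $\{b\}$-thread |
| $\mathsf{err}$ | that layer, with an $\emptyset$-thread |
| $\mathsf{acc}$ | for each $q\in P$, a thread for $(q,x)$ with $x\in q$, without exits |

The $a$-exits of $H_z$ lead through a fresh chain for the first return path to $H_{z\cdot0}$. Its $b$-exits lead through a fresh chain for the second to $H_{z\cdot1}$. The environment begins with the chain for the path from the root, whose last exits lead to all $H_z$ with $z\in Z_0$.

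The first layer must have a single entry. If its (M3)-witness can be chosen with $y\ne\epsilon$, make this choice and merge all its entries into $\iota$. The stall survives, since it leaves $\iota$ and never returns. No outcome stops at $\iota$, and each outcome follows one of the original threads or exits. If there is no such witness, the first edge leads to $\{\varphi\cdot c\}$. In that case keep only the one-state $\{c\}$-thread, which satisfies (L1) by itself.

For a position $t=t_1\cdots t_k$, let $u(t)=u\,u_{t_1}\cdots u_{t_k}$. These words decode uniquely because $a\ne b$. By (L1), the belief after $u(t)$ consists of the entries of the hubs $H_z$ with $z\in Z_0\cdot t$. We show that Eve wins if and only if the instance is realizable.

*(Left-to-right.)* Fix a winning strategy for Eve. The coordinator always offers all of $\Sigma$, with one exception. At $u(t)$, where $t$ is an $\exists$-position, it withholds $b$ if Eve chooses 0, and $a$ if she chooses 1.

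The exits of any outcome follow a play consistent with Eve's strategy. So the outcome takes finitely many exits and never enters an $\mathsf{err}$ hub. In each layer it visits, the offer meets $D$ for every $D$-thread present. The hypothesis of (L3) also holds, since after a letter outside $C$ the observation is no longer a prefix of any $u(t)$.

By (L2), the outcome eventually stays on a carrier or on a thread of an $\mathsf{acc}$ hub. In the first case its remaining trace lies in the entry's residual by (L3). In the second case this holds because everything is offered from then on. The entry's residual is the residual of $\varphi$ by the preceding trace, so the whole trace is in $\varphi$.

*(Right-to-left.)* Suppose Adam has a winning strategy, and yet $\mu$ wins from $B_0$. By (L2) and Lemma 4.2, $\mu$ offers each successive letter of any chain that it enters. It offers at least one of $a,b$ at each $\exists$-position that it reaches, and both at each $\forall$-position.

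It therefore permits $u(t)$ for some completed play $t$ consistent with Adam's strategy. The belief after $u(t)$ contains the entry of an $\emptyset$-thread. No offer is adequate there, a contradiction. ∎

### 5.4 Consequences

The following *singleton moves* are immediate from the definition. If $\epsilon\notin q$ and $q\cdot c\ne\emptyset$ for each $c\in C$, then $(\{q\cdot c\})_{c\in C}$ is a move from $\{q\}$, with all witnesses empty. For $q=\varphi$ and $C=\{c\}$, it also gives an edge from the root.

**Corollary 5.6.** *Suppose that $|\Sigma|\ge2$, that $\varphi$ contains no finite word, and that every word in $\Sigma^*$ has an extension in $\varphi$. Then $\mathrm{Coord}(\varphi)$ is EXPTIME-complete.*

*Proof.* Every residual $q=\varphi\cdot w$ with $w\in\Sigma^*$ has singleton moves for all $C$. Choose $q$ in a bottom strongly connected component of the graph with edges $q\to q\cdot c$, for $c\in\Sigma$. Then $\{q\}$ and any two public letters witness branching. ∎

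This applies to the specification $\varphi_S=\emptyset$, $\varphi_L=\lozenge(\sharp\wedge\mathsf X\,\square(-))$ used for PSPACE-hardness in [1]. By the time hierarchy theorem, that problem has no polynomial-time algorithm.

**Theorem 5.7.** *The specification $\varphi_{\rm req}$ of Example 2 is not branching, and $\mathrm{Coord}(\varphi_{\rm req})$ is PSPACE-complete.*

*Proof.* Its non-empty residuals are $\varphi_{\rm req}$, $\{a\}$, $\{b\}$ and $\{\epsilon\}$. Only the pair $(\varphi_{\rm req},\epsilon)$ can be ready for both letters. Since $\epsilon\in\varphi_{\rm req}$, no two-letter family satisfies (M3).

For hardness we use Kozen's theorem that intersection non-emptiness for complete deterministic automata $\mathcal A_1,\ldots,\mathcal A_k$ over $\{0,1\}$ is PSPACE-complete [5]. Say that a state *requests* $c$ if it has a fresh path labeled $g_cc$ to a state without transitions. Build $E$ as follows.

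- The initial state requests $a$ and has $a$-transitions to the initial states of all the automata.
- Each automaton state $s$ has an $a$-transition to a fresh state $s'$. From $s'$, the letters $a$ and $b$ lead to the 0-successor and the 1-successor of $s$. Both $s$ and $s'$ request both letters.
- Each accepting state of $\mathcal A_i$ has a fresh path labeled $b^i$. If $i<k$, its last state requests $b$. If $i=k$, its last state has a $g_a$-transition to a state without transitions.

The only outcomes outside $\varphi_{\rm req}$ are those that stop just after a private action. Thus the instance is realizable exactly when the strategy that offers precisely the requested letters never reaches the empty demand in the last item.

Let $\hat t$ encode $t\in\{0,1\}^*$ by $0\mapsto aa$ and $1\mapsto ab$. That strategy permits $a\hat tb$ for every $t$. For $i<k$, it permits $a\hat tb^{i+1}$ exactly when $\mathcal A_1,\ldots,\mathcal A_i$ accept $t$. It reaches the empty demand exactly when all $k$ automata accept a common word. As PSPACE is closed under complement, hardness follows. ∎

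Call $\tau\in\Gamma$ *silent* if membership of a word in $\varphi$ depends only on the word obtained by deleting all occurrences of $\tau$. A *network* is a list of finite processes in which each action outside $A$ is a handshake between two processes. Its environment is their interleaved product, with each handshake executed jointly and renamed $\tau$. Outcomes are defined as in Section 4.

**Corollary 5.8.** *Suppose $\tau$ is silent for the fixed specification $\varphi$. Realizability for networks is 2EXPTIME-complete if $\varphi$ is branching, and is in EXPSPACE otherwise.*

The proof is in Appendix A.3.

## 6 Interface Specifications

An *interface specification* is one for which membership of a word depends only on its observation. The environment may still have private actions, but they do not change residuals. So it suffices to consider beliefs $X\times\{q\}$, written $(X,q)$.

### 6.1 The Rank of a Specification

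If $\epsilon\in q$, then $(X,q)$ is won by offering nothing. If $q=\emptyset$, it is winning exactly when $X=\emptyset$. Call all other residuals *pending*. For pending $q$, every maximal private execution from $X$ is a stall.

The *pending graph* consists of the pending residuals reachable from $\varphi$ through pending residuals, with edges $q\xrightarrow{c}q\cdot c$ between them for $c\in\Sigma$. It is empty if $\varphi$ is not pending. If some vertex has two distinct letters leading into its own strongly connected component, the *rank* of $\varphi$ is infinite.

Otherwise every component containing an edge is a simple cycle. For $q$ on a cycle, let $v_q$ be the word read in one turn from $q$. Its first letter is the *cycle letter* of $q$.

- The cycle is *accepting* if $v_q^\omega\in q$, and *rejecting* otherwise. This does not depend on the choice of $q$.
- It is *open* if $q\cdot d\ne\emptyset$ for some vertex $q$ on it and some $d\in\Sigma$ other than the cycle letter of $q$.

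A cycle that is not open is accepting, since its residuals are non-empty.

A path that visits no open cycle has weight 0. A path that visits $k\ge1$ distinct open cycles has weight $2k-1$ if the last of them is accepting, and $2k$ if it is rejecting. The rank of a vertex is the greatest weight of a path from it. Non-pending residuals have rank 0. The rank of $\varphi$ is computable from this definition.

Put $\mathcal C_{2k-1}=\Delta_k^p$. Put $\mathcal C_{2k}=\Sigma_k^p$ for odd $k$, and $\mathcal C_{2k}=\Pi_k^p$ for even $k$. Then $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$.

**Theorem 6.1.** *Let $\varphi$ be a fixed regular interface specification of rank $\ell$. Then $\mathrm{Coord}(\varphi)$ is in NL if $\ell\le1$, is $\mathcal C_\ell$-complete if $2\le\ell<\infty$, and is EXPTIME-complete if $\ell=\infty$.*

In Example 1, for $k\ge1$, "exactly $k$" has $k$ successive open rejecting loops, so its rank is $2k$. For "at most $k$" the loops are accepting, so the rank is $2k-1$. Thus every class in the theorem occurs, already for LTL and two public actions.

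The case $\ell=\infty$ follows from Theorem 5.2 using singleton moves. For the rest of this section, the rank is finite.

### 6.2 Winning on a Cycle

Let $q$ lie on a cycle. Write $v_q^\omega=c_0c_1\cdots$ and $(X_n,q_n)=(X,q)\cdot c_0\cdots c_{n-1}$. Let $O_n$ be the set of letters $d\ne c_n$ for which $(X_n,q_n)\cdot d$ is winning. Define:

- $\mathsf{leave}(n)$: the offer $O_n$ is adequate at $(X_n,q_n)$;
- $\mathsf{stay}(n)$: the offer $O_n\cup\{c_n\}$ is adequate there.

Note that $\mathsf{leave}(n)$ implies $\mathsf{stay}(n)$.

**Lemma 6.2.** *The belief $(X,q)$ is winning if and only if*
$$\exists N\,\big[\mathsf{leave}(N)\wedge\forall n<N\ \mathsf{stay}(n)\big]\ \ \vee\ \ \big[\text{the cycle is accepting}\wedge\forall n\ \mathsf{stay}(n)\big].\tag{$*$}$$

*Proof.* *(Right-to-left.)* Make the indicated offers, and switch to a winning strategy after a letter of $O_n$. All these offers are adequate. An outcome with an infinite observation that never switches is possible only under the second disjunct, and its observation is $v_q^\omega\in q$.

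*(Left-to-right.)* Follow a winning strategy along $c_0c_1\cdots$. If it first withholds $c_N$, Lemma 4.2 gives the first disjunct. If it never withholds a cycle letter, every $\mathsf{stay}(n)$ holds, which suffices for an accepting cycle. For a rejecting cycle, no execution from $X$ can then have observation $v_q^\omega$. By König's lemma some $X_N$ is empty, and $\mathsf{leave}(N)$ holds. ∎

### 6.3 Upper Bounds

For each $q$, we bound the complexity of deciding, given $E$ and $X$, whether $(X,q)$ is winning. The proof is by induction over the components of the pending graph, starting from the non-pending residuals.

Adequacy and membership in a successor belief are decidable in NL. For a vertex on no cycle, Lemma 4.2(2) expresses winning as a fixed positive Boolean combination of adequacy tests and winning questions for its successors. The required bound follows.

On a cycle, $X_n$ is computable in polynomial time from $n$ in binary, by repeated squaring of Boolean matrices. The sequence $(X_n,q_n)$ takes all its values at indices below $|v_q|2^{|S|}$. So the quantifiers in $(*)$ may be restricted to numbers of polynomial length.

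**Rank 0.** We also prove that there is a constant $h$ such that every losing $X$ has a losing subset of at most $h$ states. For non-pending residuals, $h=1$ suffices.

On a cycle that is not open, the letters of $O_n$ lead to empty beliefs and belong to no demand. So $X$ is losing exactly when some $X_n$ contains a state with a stall whose demand omits $c_n$. This is an NL property, witnessed by one state of $X$.

At a vertex on no cycle, $X$ is losing exactly when some stall demands only letters that lead to losing beliefs. Keep the first state of that stall. For each demanded letter, also keep a predecessor in $X$ of each of the at most $h$ witnesses in the successor belief. This gives a losing subset of at most $1+|\Sigma|h$ states.

**Ranks 1 and 2.** Consider an open cycle of one of these ranks. Every letter leaving it leads to rank 0. By the argument just given, a failure of $\mathsf{stay}(n)$ is witnessed by at most $h'=1+|\Sigma|h$ states of $X_n$. The failure recurs whenever these states are present at the same vertex of the cycle.

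Trace these states back to $X$. If $n\ge n_0=|v_q||S|^{h'}$, their tuple repeats at the same vertex of the cycle. Deleting the repetition gives an earlier failure. Hence the first failure, if there is one, occurs below the polynomial bound $n_0$.

For an accepting cycle, $(*)$ is therefore equivalent to
$$\forall n<n_0\ \big[\mathsf{stay}(n)\vee\exists N<n\ \mathsf{leave}(N)\big],$$
which is in NL. For a rejecting cycle, guess $N$ in binary. Then check $\mathsf{leave}(N)$, and check $\mathsf{stay}(n)$ for $n<\min(N,n_0)$. This is in NP.

**Rank $\ell+2$, with $\ell\ge1$.** Every letter leaving the cycle leads to rank at most $\ell$. The predicates $\mathsf{leave}$ and $\mathsf{stay}$ are fixed positive combinations of polynomial-time tests and winning questions at these ranks, so they lie in $\mathcal C_\ell$.

- If $\mathcal C_\ell=\Delta_k^p$, use binary search with a $\Sigma_k^p$ oracle to find the least $n$ satisfying $\mathsf{leave}(n)\vee\neg\mathsf{stay}(n)$, or to find that there is none. This decides $(*)$ in $\Delta_{k+1}^p$.
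- If $\mathcal C_\ell=\Pi_k^p$, then $(*)$ as written is in $\Sigma_{k+1}^p$.
- If $\mathcal C_\ell=\Sigma_k^p$, then $(*)$ is in $\Pi_{k+1}^p$, since it is equivalent to
$$\forall n\,\big[\mathsf{stay}(n)\vee\exists N<n\ \mathsf{leave}(N)\big]\ \wedge\ \big[\text{the cycle is accepting}\vee\exists N\ \mathsf{leave}(N)\big].$$

In each case the resulting class is $\mathcal C_{\ell+2}$.

### 6.4 Lower Bounds

A *gadget* is a transition system without private actions, with a non-empty set of states $X_*$ and further sets $X_{j,b}$, for $1\le j\le m$ and $b\in\{0,1\}$. For $x\in\{0,1\}^m$, put $X[x]=X_*\cup\bigcup_jX_{j,x_j}$.

The gadget *implements* a Boolean function $f$ at $q$ if $(X[x],q)$ is winning exactly when $f(x)$ holds. The residual $q$ implements a complexity class if, for each language in the class, a gadget for its inputs of length $m$ can be built in time polynomial in $m$. Two constructions are immediate.

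- **(G1)** The constant true can be implemented at every non-empty $q$. Use a path or lasso spelling a word in $q\cap\Sigma^\infty$, and offer everything.
- **(G2)** If $q$ is pending, a gadget at $q\cdot c$ gives one for the same function at $q$. Give each state a fresh predecessor whose only transition is on $c$, and use these predecessors in the distinguished sets.

An *atom* is a condition on $(x,n)$ of the form "$n\in U$" or "$x_j=b$ and $n\in U$". Here $U$ is a *periodic set*, a union of residue classes modulo a number written in unary. A *test* is a disjunction of atoms.

**Lemma 6.3.** *Let $q$ lie on a cycle, with cycle letter $c$, and let $d\ne c$. Suppose we are given:*

- *a gadget for $f(x,\beta)$ at $q\cdot d$;*
- *a periodic set $U_i$ for each bit $\beta_i$;*
- *tests $\mathsf{hold}$, $\mathsf{push}$ and $\mathsf{kill}$.*

*Let $\beta(n)$ list the truth values of $n\in U_i$, and put $g(x,n)=f(x,\beta(n))$. In polynomial time one can build a gadget at $q$ implementing $(*)$ with*
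$$\mathsf{stay}=\neg\mathsf{kill}\wedge(\mathsf{push}\Rightarrow g),\qquad \mathsf{leave}=\neg\mathsf{kill}\wedge\neg\mathsf{hold}\wedge g.$$

*Proof.* A *clock* modulo $p$ is a directed cycle spelling $v_q^p$. Its *tick* $n$ is the state reached after $v_q^n$. Every tick has $d$-transitions to all of $X_*$. To *start* a clock in a set is to put its tick 0 there. The new distinguished sets $X'_*$ and $X'_{j,b}$ are formed as follows.

- Start a clock modulo 1 in $X'_*$.
- For each variable $x_j$ and bit $b$, start a clock modulo 1 in $X'_{j,b}$. Its tick also has $d$-transitions to $X_{j,b}$.
- For each $U_i$, start a clock with its modulus in $X'_*$. Tick $n$ also has $d$-transitions to the set that assigns the value $\beta_i(n)$ to $\beta_i$.
- For each atom of each test, start a clock with its modulus in $X'_{j,b}$ if the atom mentions $x_j=b$, and in $X'_*$ otherwise.

In a clock of the last kind, give each tick $n\in U$ a twin, with the same incoming transitions and the same membership in the distinguished sets. For $\mathsf{hold}$, the twin keeps only the outgoing $c$-transitions. For $\mathsf{push}$, it keeps only the $d$-transitions. For $\mathsf{kill}$, it keeps none.

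Start from $X'[x]$. After $v_q^n$, the letter $d$ leads exactly to $X[x,\beta(n)]$, which is winning exactly when $g(x,n)$ holds. The demand $\{c,d\}$ is always present. The demands $\{c\}$, $\{d\}$ and $\emptyset$ are present exactly when $\mathsf{hold}$, $\mathsf{push}$ and $\mathsf{kill}$ are true, respectively. This gives the stated predicates at ticks.

Between ticks the sole demand consists of the cycle letter, so $\mathsf{stay}$ is true and $\mathsf{leave}$ is false. Lemma 6.2 completes the proof. ∎

The next lemma refines the encoding of truth assignments by residues, due to Stockmeyer and Meyer [13], so that it preserves order.

**Lemma 6.4.** *Let $R(x,y)$ be a polynomial-time predicate, with $|x|=m$ and $|y|\ge1$ a fixed polynomial in $m$. In time polynomial in $m$ one can build two tests whose negations $\Theta_0,\Theta_1$ have the following properties for every $x$.*

1. *No $n$ satisfies both $\Theta_0(x,n)$ and $\Theta_1(x,n)$.*
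2. *Some $n$ satisfies one of them if and only if $\exists y\,R(x,y)$.*
3. *In that case the least such $n$ satisfies $\Theta_b$, where $b$ is the last bit of the least $y$ with $R(x,y)$.*

*Proof.* The Cook–Levin construction gives a 3-CNF $\theta(z)$, with variables $z=(y,x',y')$ in this order, such that $\exists y'\,\theta(y,x',y')$ is equivalent to $R(x',y)$.

Take the primes in increasing order, and assign the next $j$ of them to $z_j$. Let $M_j$ be their product, let $M=\prod_jM_j$, and put $e_j=M/M_j$. Since $M_1=2$ and $M_{j+1}\ge2M_j$, we have $e_j>\sum_{i>j}e_i$ and $\sum_je_j<M$. So
$$\mathrm{code}(z)=\sum_jz_je_j$$
is less than $M$ and is strictly increasing in the lexicographic order of $z$.

For a prime $p\mid M_j$, we have $\mathrm{code}(z)\equiv z_je_j\pmod p$ and $e_j\not\equiv0\pmod p$. By the Chinese remainder theorem, $n$ is congruent to a code modulo $M$ exactly when the following holds: for each $j$ and each pair of primes dividing $M_j$, possibly equal, $n$ is congruent to 0 modulo both or to $e_j$ modulo both. The bit $z_j$ can then be read from any one of these primes.

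Let $\Theta_b$ require these congruences, each clause of $\theta$, each equality $x'_j=x_j$, and that $y$ end in $b$. The failure of each requirement is expressed by at most two atoms. Their moduli are products of at most three primes among the first $|z|^2$, so they are polynomially bounded. The three properties follow from the monotonicity of the code. ∎

We now apply Lemma 6.3 in four ways. Tests that are not mentioned are false.

**Step 1: An open cycle implements every formula in disjunctive normal form.** Choose $q,d$ witnessing openness, and take $g$ true by (G1). Number the terms $0,\ldots,r-1$, and work modulo $r+1$. Let $\mathsf{hold}$ say that $n\equiv i$ for some $i<r$ such that a literal of term $i$ is false. Let $\mathsf{kill}$ say that $n\equiv r$. Then $(*)$ holds exactly when some term is true. The construction is polynomial in the formula.

**Step 2: A rejecting cycle implements NP.** Such a cycle is open. Write the language as $\exists y\,R(x,y)$, where all witnesses end in 1. Take $g$ true and $\mathsf{hold}=\neg\Theta_1$. Then $(*)$ says $\exists n\,\Theta_1(x,n)$.

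**Step 3: If the gadgets of Step 1 are available at $q\cdot d$, then $q$ implements $\Delta_2^p$.** Take $R$ from Lemma 3.2, and apply Lemma 6.4. Let $\mathsf{hold}=\neg\Theta_1$, let $\mathsf{push}$ be true, and let $g=\neg\Theta_0$. As $g$ is a test, it is a formula in disjunctive normal form over $x$ and bits "$n\in U_i$".

We obtain $\mathsf{stay}=\neg\Theta_0$ and $\mathsf{leave}=\Theta_1$. So $(*)$ says that the least $n$ satisfying $\Theta_0\vee\Theta_1$ satisfies $\Theta_1$, as required.

**Step 4: If $q\cdot d$ implements $\mathcal C_\ell$, with $\ell\ge2$, then $q$ implements $\mathcal C_{\ell+2}$.** Let $G(x,n)$ be a $\mathcal C_\ell$ predicate on $n<2^t$, where $t$ is polynomial in $|x|$. Let $\beta(n)$ list the truth values of all congruences $n\equiv r\pmod p$ for the first $t$ primes $p$. In this range, $n$ is recoverable from $\beta(n)$ in polynomial time. We can therefore arrange that $g=G$ for $n<2^t$.

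Let both $\mathsf{hold}$ and $\mathsf{push}$ say that $n$ is odd. Call $n$ *decisive* if it is even and $G$ is true, or odd and $G$ is false. If a decisive $n<2^t$ exists, $(*)$ holds exactly when the first one is even.

View the witnesses $y$ below as numbers $0\le y<Y$, and choose $t$ with $2Y<2^t$. Unspecified values of $G$ are false.

- Suppose $\mathcal C_\ell=\Pi_k^p$ and the language is $\exists y\,R(x,y)$, with $R\in\Pi_k^p$. Set $G(x,2y)=R(x,y)$, and make $G(x,2y+1)$ true except when $y=Y-1$.
- Suppose $\mathcal C_\ell=\Sigma_k^p$ and the language is $\forall y\,R(x,y)$, with $R\in\Sigma_k^p$. Make $G(x,2y)$ false, set $G(x,2y+1)=R(x,y)$, and make $G(x,2Y)$ true.
- Suppose $\mathcal C_\ell=\Delta_k^p$, and take $R$ from Lemma 3.2. Let $G(x,2y)$ say that $R(x,y)$ holds and $y$ is odd. Set $G(x,2y+1)=\neg R(x,y)$.

In each case $G\in\mathcal C_\ell$ and a decisive number exists. The first one is even exactly when $x$ is in the language.

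**Completing the proof of Theorem 6.1.** Take a path from $\varphi$ of weight $\ell\ge2$. Extend it within its last open cycle, if necessary, so that it ends at a vertex witnessing openness. Let it go once around its first open cycle before reaching the vertex used there.

Work backwards along the path, using (G2) between the chosen vertices. If $\ell$ is even, apply Step 2 to the last open cycle and Step 4 to the others. If $\ell$ is odd, apply Step 1 to the last, Step 3 to the preceding one, and Step 4 to the others.

This shows that $\varphi\cdot c$ implements $\mathcal C_\ell$, where $c$ is the first letter of the path. Given an input $x$, add an initial state whose only transitions lead on $c$ to the states of $X[x]$. The resulting instance is realizable exactly when $x$ is in the language. Together with Section 6.3, this proves the theorem. ∎

## 7 Discussion and Related Work

The results show that references to hidden actions change the range of possible complexities. Such a specification can be PSPACE-complete, by Theorem 5.7. An interface specification cannot be, unless PSPACE equals the polynomial hierarchy or EXPTIME.

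We have not classified the complexities *within* PSPACE for specifications that mention private actions. Nor do we treat built-in fairness between individual agents. As in the algorithm of [1], the built-in fairness concerns the coordinator and the environment as a whole.

### Coordination and Reactive Synthesis

The model, the three kinds of outcome, and the automaton behind the EXPTIME upper bound are due to Bansal, Namjoshi and Sa'ar [1]. Namjoshi and Patel [7] later studied the synthesis of coordinators that avoid unnecessary actions. The classical doubly exponential cost of LTL synthesis [9] is measured in the size of the formula, which is constant here.

### Games with Partial Information

The use of beliefs, and the EXPTIME-hardness of games with incomplete information, go back to Reif [10]. Chatterjee, Doyen, Henzinger and Raskin [3] give algorithms for observable parity objectives and a detailed hardness proof for reachability. Lemma 3.1 is a form of their reduction. Rintanen [11] proved 2EXPTIME-completeness for succinctly described planning with partial observability.

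These reductions choose an objective that suits them. The new parts of Section 5 are the criterion under which an arbitrary prescribed specification can carry such a reduction, and the polynomial-space procedure for every other specification.

### Classifications for Fixed Languages

The closest precedent known to us is the work of Hunt, Rosenkrantz and Szymanski [4]. They showed that the cost of testing equivalence to a fixed regular language depends on whether that language is finite, infinite and bounded, or unbounded. Our separation of simple cycles from larger components is analogous. Here the coordinator's decision to leave a cycle introduces alternation, which produces the higher levels of the hierarchy.

The least offer in Lemma 5.4 plays the part that least models play in the Horn case of Schaefer's dichotomy [12]. Section 6.4 builds on the residue encoding of Stockmeyer and Meyer [13] and on Krentel's characterization of oracle computations by lexicographic optima [6].

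## Appendix

### A.1 Proof of Lemma 3.1

Alternating polynomial space equals EXPTIME [2]. Take an alternating polynomial-space machine with a binary tape and two choices at each step, all of whose branches halt.

A referee state records a control state, a head position, an optional *claim* about the scanned bit, and the index and contents of one monitored cell. There is also a sink labeled $\mathsf{err}$. The set $Z_0$ has one state for each cell, describing the initial configuration with no claim.

States with accepting or rejecting control are labeled $\mathsf{acc}$ or $\mathsf{err}$, respectively, and are absorbing. Any other state without a claim is labeled $\exists$, and the next bit becomes the claim. If the head is on the monitored cell and the claim is false, the successor is the sink.

A state with a claim has the quantifier of its control state as its label. The next bit selects a machine transition for the claimed symbol. This updates the recorded data and clears the claim. A move off the tape leads to the sink.

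All non-sink states in $Z_0\cdot t$ agree on control, head position and claim, so their labels agree. A false claim immediately ends the play in Adam's favor. As long as the claims are true, the play follows a branch of the machine. So every play ends, and Eve wins exactly when the machine accepts. ∎

### A.2 Proof of Lemma 3.2

Take a clocked oracle machine for $\mathcal L$ that makes a fixed polynomial number of $\Sigma_k^p$ queries. Let $y$ list proposed answers, with 0 meaning yes, then fixed-length certificates for the yes answers, and finally the verdict. The predicate $R$ simulates the machine on these answers and checks the certificates and the verdict. Checking a certificate is in $\Pi_{k-1}^p$, so $R\in\Delta_k^p$.

The true answers can be completed to a valid $y$. Any valid list with different answers first departs from them by saying no where the truth is yes, so it is lexicographically larger. The least valid $y$ therefore carries the true verdict. ∎

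### A.3 Proof of Corollary 5.8

The product of a network has exponential size, so Theorem 5.2 gives both upper bounds.

For hardness, apply Appendix A.1 to an alternating exponential-space machine. Such machines characterize 2EXPTIME [2]. Referee states now have encodings of polynomial length. Their successors, their labels, and the initial state for a given cell index are computed by polynomial-size circuits.

Use one two-state process for each bit of the referee state and for each circuit wire. A main process reads and writes these bits by handshakes. It contains one copy of each of the three chains of Lemma 5.5, and one hub for each of the four labels.

Redirect each exit that would enter a hub with residual $r$ to a routine for that residual and that incoming route. At the end of the initial chain, the routine guesses a cell index and stores the corresponding member of $Z_0$. At the end of $u_i$, it replaces the stored state $z$ by $z\cdot i$. It then computes the label, and takes a $\tau$-transition to any entry with residual $r$ in the hub for that label.

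The network has polynomial size. Each routine terminates, cannot deadlock, and enables no public action. So every strategy has the same outcome traces as in the environment of Lemma 5.5, up to occurrences of $\tau$. As $\tau$ is silent, realizability is the same. ∎
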